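# THE WORST-CASE NUMBER OF CUTS FROM CONDITIONAL BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balas solves a set covering problem by adding cuts from conditional bounds until the linear programming bound reaches the value of a known cover. We ask how many cuts this takes when an optimal cover is known and the cuts are chosen in the best possible way. For $n$ columns and arbitrary positive costs, the worst case is exactly $\binom{n-1}{\lfloor n/2\rfloor}-1$. The lower bound comes from a Betti number associated with the optimal covers. A cut lowers this number by at most one, and does so only if it is implied by a Bellmore–Ratliff inequality. When the rows are the cocircuits of a loopless matroid and the costs are equal, the number of cuts is exactly one less than the Möbius invariant, and Bellmore–Ratliff cuts alone attain it. With at most two 1's per row, $4^{n/5}-1$ cuts suffice, which is sharp when 5 divides $n$. For each fixed $\varepsilon>0$, some problems with $O(n)$ nonzeros need $2^{(1-\varepsilon)n}$ cuts, even if the costs are slightly perturbed and a small relative gap is tolerated. The lower bounds also apply to branching on whether a set of variables is entirely zero.

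## Contents

1. Introduction
2. Cuts, Certificates and Trees
3. A Lower Bound From Even Families
4. Covering Problems From Matroids
5. The Worst Case
6. Problems With Two 1's per Row
7. Approximate Bounds
8. Numerical Example

## 1. Introduction

Let $\mathcal R$ be a family of $m\ge1$ nonempty subsets of $N=\{1,\dots,n\}$, let $c_j>0$ for $j\in N$, and write $x(R)=\sum_{j\in R}x_j$. Our subject is the set covering problem

$$
(P)\qquad z(P)=\min\{cx \mid x(R)\ge 1,\ R\in\mathcal R;\ x\in\{0,1\}^n\}.
$$

The members of $\mathcal R$ are the *rows*, and the elements of $N$ the *columns*. A *cover* is a set of columns meeting every row. It is *prime* if it is minimal under inclusion. We abbreviate $X\cup\{j\}$ and $X\setminus\{j\}$ to $X+j$ and $X-j$.

Bellmore and Ratliff [6] solve (P) by repeatedly adding a row that is valid for all covers cheaper than the best one known. Balas [2] derived a larger family of such rows from conditional bounds, and exhibited members with fewer positive coefficients than any available Bellmore–Ratliff cut. His algorithm finished seven of eight test problems with fewer than 50 cuts each (see [3] for further experiments). We know of no earlier determination of the number of cuts that the method can require.

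The closest results concern branch and bound. For branching on single variables, Basu, Conforti, Di Summa and Jiang [5] show that disjoint triangles need $2^{n/3}$ leaves. For arbitrary split disjunctions, Dey, Dubey and Molinaro [12] use an argument of Dadush and Tiwari [10] that charges at most $n$ indispensable rows to each leaf. This gives about $m/n$ leaves, which can be of order $2^n/n^{3/2}$, but says little for sparse problems. For integer programs with polynomially many constraints, Gläser and Pfetsch [14] obtain bounds of the form $2^{n^{\Omega(1)}}$. Conditional bounds lie between these two kinds of branching. For them we obtain exact values, and the full exponent $(1-o(1))n$ on sparse problems. We make no claim about arbitrary splits.

Betti numbers and Möbius functions have been used to bound decision trees by Björner and Lovász [9] and Forman [13]. There a leaf decides membership in a set. Here a leaf is closed by a linear program and may contain exponentially many covers and non-covers. The new point is that such a leaf still accounts for at most one dimension of homology. The extremal values we find are known as the largest total Betti numbers of simplicial complexes [8] and of flag complexes [1]. Our upper bounds do not follow from those results, since the Betti number bounds the number of cuts only from below.

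In section 2 we characterize the cuts and relate them to branching. Section 3 gives the lower bound, and section 4 shows that it is exact for matroids with unit costs. In section 5 we determine the worst case for $n$ columns, and in section 6 we treat matrices with two 1's per row. Section 7 deals with rounding, tolerances and perturbed costs. A small example is worked out in section 8.

## 2. Cuts, Certificates and Trees

We first recall the construction of [2, Theorems 2.1 and 3.1]. Let $z_U\ge z(P)$, and let $\mathcal R'$ be the current family of rows, earlier cuts included. Choose multipliers $u_R\ge0$ for $R\in\mathcal R'$, and sets $Q_k\subseteq N$ with multipliers $v_k\ge 0$, $k=1,\dots,p$, such that

$$
\sum_{R\ni j}u_R+\sum_{k:\,j\in Q_k}v_k\le c_j\quad(j\in N),\qquad \sum_R u_R+\sum_k v_k\ge z_U. \tag{1}
$$

For each $k$ choose a row $R_k\in\mathcal R'$ meeting $Q_k$. The resulting *cut from a conditional bound* is $x(W)\ge1$, where

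$$
W=\bigcup_{k=1}^p (R_k\setminus Q_k). \tag{2}
$$

We identify a cut with its support $W$.

For any $W\subseteq N$ define

$$
L(\mathcal R',W)=\min\{cx\mid x(R)\ge1,\ R\in\mathcal R';\ x(W)=0;\ x\ge0\}. \tag{3}
$$

This program is infeasible exactly when $W$ contains a row, and its value is then $+\infty$. We call $W$ *admissible at level* $\lambda$ if $L(\mathcal R',W)\ge\lambda$.

**Theorem 2.1.** Every set (2) is admissible at level $z_U$. Conversely, a set that is admissible at level $z_U$ contains a row of $\mathcal R'$ or a set of the form (2).

*Proof.* Let $W$ be given by (2), and let $x$ be feasible in (3). Then $x(Q_k)\ge x(R_k)\ge1$ for all $k$, and (1) gives $cx\ge z_U$.

Now let $W$ be admissible and contain no row. Take a basic optimal dual solution $y$ of (3), and let $R_1,\dots,R_p$ be the rows on which it is positive. Put $u=0$, $v_k=y_{R_k}$ and $Q_k=R_k\setminus W$. Then (1) holds, and each $R_k\setminus Q_k$ lies in $W$. Q.E.D.

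For $\lambda\le z(P)$, a *certificate at level* $\lambda$ is a sequence $W_1,\dots,W_T$ with $W_T=\emptyset$, such that each $W_t$ is admissible at level $\lambda$ for

$$
\mathcal R_{t-1}=\mathcal R\cup\{W_1,\dots,W_{t-1}\}.
$$

The last term is the stopping test: after $T-1$ cuts, the linear programming bound has reached $\lambda$. Let $T(P,\lambda)$ be the least length of such a certificate. When no level is mentioned it is $z(P)$, and we write $T(P)$.

A certificate remains one if a term is replaced by an admissible subset, since the later programs only become more constrained. A shortest certificate has no term containing a current row. By applying Theorem 2.1 to its terms in order, we see that **$T(P)-1$ is the least number of cuts from conditional bounds that prove optimality**, given $z_U=z(P)$. A larger $z_U$ cannot reduce this number.

The cuts of [6] are obtained as follows. Let $X$ be a prime cover of $\mathcal R'$, and for each $k\in X$ choose $R_k\in\mathcal R'$ with $R_k\cap X=\{k\}$. The *Bellmore–Ratliff cut* is

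$$
F=\Big\{j\in N \Bigm| c_j<\sum_{k\in X:\ j\in R_k}c_k\Big\}. \tag{4}
$$

The multipliers $y_{R_k}=c_k$ show that $F$ is admissible at level $c(X)\ge z(P)$. We allow $F=\emptyset$, which is the stopping test of that method.

Next consider binary trees in which each interior node branches on a dichotomy

$$
x(Q)=0\quad\text{(left)}\qquad\vee\qquad x(Q)\ge1\quad\text{(right)}, \tag{5}
$$

with an arbitrary $Q\subseteq N$. Such a tree *proves* $\lambda$ if, at every leaf, the linear relaxation of (P) together with the branching constraints has value at least $\lambda$. Its *size* is the number of leaves whose program is feasible. The following is an analogue of Dash's simulation of branching by cutting [11].

**Theorem 2.2.** $T(P,\lambda)$ is the least size of a tree that proves $\lambda$.

*Proof.* Given a certificate, branch on $W_1$, then at the right child on $W_2$, and so on up to $W_{T-1}$. This tree has $T$ leaves and proves $\lambda$.

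Given a tree, let $Z(\nu)$ be the union of the sets fixed at zero on the path to node $\nu$. List the sets $Z(\ell)$ of the leaves $\ell$ from left to right. The rightmost leaf below $\nu$ contributes $Z(\nu)$, so the list ends with $\emptyset$.

Suppose the path to $\ell$ turns right at a node $\nu$ that branches on $Q$. Then $Z(\nu)\cup Q$ was listed before $Z(\ell)$, and $Z(\nu)\subseteq Z(\ell)$. Thus the earlier terms and the equation $x(Z(\ell))=0$ imply $x(Q)\ge1$. They therefore imply all the constraints of $\ell$, and $Z(\ell)$ is admissible.

If $\ell$ is infeasible, then $Z(\ell)$ contains a current row and is redundant. Delete all such terms. The first empty set in the list is not among them, and we end the list there. Q.E.D.

**Remark 2.1.** The other devices of [2] fit this model. Fixing a set $Q$ of variables at zero by reduced costs is a branching (5) whose right child is a leaf. A cut that is strengthened after $z_U$ improves may be regarded as generated in its final form, since that form satisfies (1) and (2) with the improved bound. Hence any run of the algorithms of [2] takes at least $T(P)-1$ steps, where a step adds a cut or fixes a set of variables. The partition of the feasible set proposed in [2, section 2] is a sequence of dichotomies (5).

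**Remark 2.2.** Trees can be built from trees for smaller problems. Let $P'$ have columns $N'\subseteq N$ and costs $c'$. Suppose that every $x$ feasible at a node restricts to a feasible solution $x'$ of the relaxation of $P'$, and that $cx\ge\alpha+c'x'$, where $\alpha+z(P')\ge z(P)$. Then the node can be closed by a subtree of size at most $T(P')$. This remark and Theorem 2.2 remain valid if zero costs or an empty family of rows are allowed. With no rows, $T=1$.

## 3. A Lower Bound From Even Families

Call a family $\mathcal F$ of subsets of $N$ *even* if, for every $Y\subseteq N$, the number of $j\in Y$ with $Y-j\in\mathcal F$ is even.

The basic example comes from a partition of $N$ into nonempty classes. Its *transversals*, the sets with exactly one element in each class, form an even family. Indeed, if $Y-j$ is a transversal, then $Y$ has two elements in the class of $j$, and these are the only two whose removal leaves a transversal.

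The even families consisting of optimal covers of (P) form a vector space $\mathcal E$ over $GF(2)$, with symmetric difference as addition. Let

$$
\beta(P)=\dim\mathcal E .
$$

For equal costs, $\beta(P)$ is the top reduced Betti number, modulo 2, of the simplicial complex formed by the complements of covers. The proofs use only the definition.

**Theorem 3.1.** In every certificate for (P), at least $\beta(P)$ of the terms $W_t$ contain a Bellmore–Ratliff cut for $\mathcal R_{t-1}$. In particular,

$$
T(P)\ge\beta(P).
$$

*Proof.* Let $\mathcal E_t$ be the subspace of those families in $\mathcal E$ whose members all meet each of $W_1,\dots,W_t$. Then $\mathcal E_0=\mathcal E$, and $\mathcal E_T=0$ because $W_T=\emptyset$. It suffices to show that $\dim\mathcal E_{t-1}-\dim\mathcal E_t\le1$, with equality only if $W_t$ contains a set (4).

Put $B=N\setminus W_t$. The linear map

$$
\rho(\mathcal F)=\{X\in\mathcal F\mid X\subseteq B\},\qquad \mathcal F\in\mathcal E_{t-1},
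$$

has kernel $\mathcal E_t$. Suppose its image is not zero. Any member $X$ of a family in the image is feasible for the program $L(\mathcal R_{t-1},W_t)$ and has cost $z(P)$. Since $W_t$ is admissible, $X$ is optimal for that program.

Fix one optimal dual solution $y$, and define

$$
\mathcal S=\{R\in\mathcal R_{t-1}\mid y_R>0\},\qquad \sigma(j)=\{R\in\mathcal S\mid j\in R\}\quad(j\in B).
$$

By complementary slackness, every such $X$ satisfies

$$
|X\cap R|=1,\quad R\in\mathcal S, \tag{6}
$$

$$
c_k=\sum_{R\in\sigma(k)}y_R,\quad k\in X. \tag{7}
$$

Partition $B$ into classes according to the value of $\sigma$. We claim that every nonempty family $\mathcal G$ in the image is the family of all transversals of this partition.

Let $X\in\mathcal G$. The sets $\sigma(k)$, $k\in X$, are nonempty by (7) and pairwise disjoint by (6). So $X$ has at most one element in each class.

Now take $j\in B\setminus X$. Evenness, applied to $Y=X+j\subseteq B$, gives some $k\in X$ with $X+j-k\in\mathcal G$. Both $X$ and $X+j-k$ satisfy (6), hence $\sigma(j)=\sigma(k)$. It follows that $X$ meets every class, and that $\mathcal G$ is closed under replacing an element by any other element of its class. This proves the claim. The image of $\rho$ therefore has dimension 1.

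Finally, take $X\in\mathcal G$, which is a prime cover of $\mathcal R_{t-1}$, and choose $R_k\in\sigma(k)$ for $k\in X$. Then $R_k\cap B$ is the class of $k$. Every element of $B$ lies in some member of $\mathcal G$, so by (7) the costs are constant on each class. Hence the sum in (4) equals $c_j$ for every $j\in B$, that is, $F\subseteq W_t$. Q.E.D.

Thus a cut that no Bellmore–Ratliff cut implies leaves the dimension unchanged, however few positive coefficients it has.

**Corollary 3.1.1.** If $T(P)=\beta(P)$, then some shortest certificate consists entirely of Bellmore–Ratliff cuts.

*Proof.* By Theorem 3.1, every term of every shortest certificate contains such a cut. Replace $W_1$ by one. The result is again a shortest certificate, so we may treat its second term in the same way, and so on. Q.E.D.

The hypothesis often fails. For instance, $\beta(P)=0$ if some column lies in no optimal cover. We now describe a large class for which it holds.

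## 4. Covering Problems From Matroids

Let $M$ be a loopless matroid of positive rank on $N$. Let $P_M$ be the problem with unit costs whose rows are the cocircuits of $M$. Its covers are the spanning sets, and its optimal covers are the bases.

The *Möbius invariant* $\mu(M)$ is the absolute value of the Möbius function of the lattice of flats, taken from bottom to top. It equals 1 for the empty matroid. We use three standard facts (see [7], [16]).

(a) $\mu(M)$ is the number of bases containing no broken circuit, where a broken circuit is a circuit minus its least element.

(b) Let $Q$ be a flat of rank 1. If deleting $Q$ preserves the rank, then $\mu(M)=\mu(M\setminus Q)+\mu(M/Q)$. Otherwise $\mu(M)=\mu(M/Q)$.

(c) $\mu$ is multiplicative over direct sums.

The equality $\beta(P_M)=\mu(M)$ is the known homology computation for the independence complex of the dual matroid [7]. We include a proof of the half that we need.

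**Theorem 4.1.** For every loopless matroid $M$ of positive rank,

$$
T(P_M)=\beta(P_M)=\mu(M),
$$

and Bellmore–Ratliff cuts alone yield a certificate of this length.

*Proof.* We show $T(P_M)\le\mu(M)$ by induction, starting from the empty matroid. Branch on a flat $Q$ of rank 1. Both $M\setminus Q$ and $M/Q$ are loopless.

The cocircuits of $M/Q$ are cocircuits of $M$ disjoint from $Q$, and the rank of $M/Q$ is one less than that of $M$. By Remark 2.2 with $\alpha=1$, the right child can be closed with size at most $\mu(M/Q)$.

If deleting $Q$ lowers the rank, then $Q$ contains a cocircuit and the left child is infeasible. Otherwise, since each cocircuit of $M\setminus Q$ has the form $R\setminus Q$ for a cocircuit $R$ of $M$, the left child can be closed with size at most $\mu(M\setminus Q)$. Now apply (b).

Next we show $\beta(P_M)\ge\mu(M)$. Let $X=\{b_1>\dots>b_z\}$ be a basis containing no broken circuit. Let $H_i$ be the closure of $\{b_1,\dots,b_i\}$, with $H_0=\emptyset$. Then $b_i=\min H_i$, because a smaller element of $H_i$ would be the least element of a circuit whose other elements lie in $X$.

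The sets $H_i\setminus H_{i-1}$ partition $N$. Their transversals are bases, and form an even family $\mathcal F_X$. In this family, $X$ is the unique member with the least sum of elements. In any nonempty sum of distinct families $\mathcal F_X$, an index $X$ with least sum of elements therefore occurs exactly once. So these families are linearly independent, and by (a) there are $\mu(M)$ of them.

Theorem 3.1 and Corollary 3.1.1 complete the proof. Q.E.D.

**Example 1.** Let the rows be all subsets of $N$ of size $n-z+1$. The matroid is uniform of rank $z$, and the bases in (a) are those containing column 1. Hence

$$
T(P)=\binom{n-1}{z-1}. \tag{8}
$$

**Example 2.** Index both rows and columns by the nonzero vectors of $GF(2)^d$, and let a column belong to a row when their inner product is 1. This is the usual example of a logarithmic integrality gap. The matroid is the binary projective geometry, for which $\mu=2^{d(d-1)/2}$. With unit costs, exactly $2^{d(d-1)/2}-1$ cuts are needed.

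**Example 3.** Split $n=q(2r-1)$ columns into $q$ blocks of size $2r-1$, and take as rows all $r$-subsets of each block. There are at most $4^rn$ rows. By (8) and (c),

$$
T(P)=\binom{2r-2}{r-1}^{q}\ \ge\ 2^{(1-\varepsilon_r)n},\qquad \varepsilon_r=\frac{\log_2(4r-2)}{2r-1}. \tag{9}
$$

Letting $r$ grow slowly gives problems with at most $n\log_2 n$ rows that need $2^{n-o(n)}$ cuts.

## 5. The Worst Case

We return to arbitrary rows and positive costs. Let $E(P)$ be the number of pairs $(X,j)$ such that $X$ is a cover, $j\in X$, and $X-j$ is not a cover. This number does not depend on the costs.

**Theorem 5.1.** $T(P)\le E(P)/n$.

*Proof.* We use induction on $n$. For $n=1$ both sides equal 1.

Let $n\ge2$, and choose a column $j$ that is the second entry of at least $E(P)/n$ of the pairs. On the columns $N-j$, let $P_0$ have the rows $R-j$ for $R\in\mathcal R$, and let $P_1$ have the rows not containing $j$. Splitting the remaining pairs according to whether their cover contains $j$, we get

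$$
\frac{E(P_0)+E(P_1)}{n-1}\le\frac{E(P)}{n}. \tag{10}
$$

Also $c_j+z(P_1)\ge z(P)$, and $z(P_0)\ge z(P)$ whenever $P_0$ is feasible. The induction hypothesis applies to $P_0$ unless $\{j\}$ is a row, and to $P_1$ unless $j$ lies in every row. There are four cases.

*Case 1: neither exception occurs.* Branching on $\{j\}$ gives $T(P)\le T(P_0)+T(P_1)$.

*Case 2: $\{j\}$ is a row, and some row avoids $j$.* Remark 2.2, applied at the root with $\alpha=c_j$, gives $T(P)\le T(P_1)$.

*Case 3: $j$ lies in every row, and $\{j\}$ is not a row.* Then $c_j\ge z(P)$. Let $W_1,\dots,W_T$ be a certificate for $P_0$. We claim that

$$
W_1+j,\ \dots,\ W_{T-1}+j,\ \emptyset
$$

is a certificate for (P). For each of the first $T-1$ terms, the program (3) is the same as for $P_0$.

For the last term, let $x\ge0$ satisfy all rows and cuts. If $x_j\ge1$, then $cx\ge z(P)$. Otherwise the restriction of $x/(1-x_j)$ to $N-j$ satisfies all rows and cuts of $P_0$, and

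$$
cx\ge c_jx_j+(1-x_j)\,z(P_0)\ge z(P).
$$

Hence $T(P)\le T(P_0)$.

In these three cases the theorem follows from (10) by induction.

*Case 4: both exceptions occur.* The covers are the sets containing $j$. Then $T(P)=1$ and $E(P)=2^{n-1}\ge n$. Q.E.D.

**Theorem 5.2.** Over all set covering problems with $n$ columns and positive costs,

$$
\max T(P)=\binom{n-1}{\lfloor n/2\rfloor}.
$$

The maximum is attained with unit costs.

*Proof.* We use the classical bound on the number of edges leaving an increasing family in the cube (cf. O'Neil [15]). Summing $|X|$ over all covers counts the pairs $(X,j)$ with $j\in X$. Summing $n-|X|$ counts those pairs for which $X-j$ is also a cover. Therefore

$$
E(P)=\sum_{X\text{ cover}}(2|X|-n)\le\sum_{k>n/2}(2k-n)\binom nk .
$$

Since $(2k-n)\binom nk=n\big[\binom{n-1}{k-1}-\binom{n-1}{k}\big]$, the last sum equals $n\binom{n-1}{\lfloor n/2\rfloor}$. Theorem 5.1 gives the upper bound. Equality holds in (8) with $z=\lfloor n/2\rfloor+1$. Q.E.D.

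No rule for choosing the multipliers, the sets $Q_k$ or the rows $R_k$ can therefore guarantee fewer than $\binom{n-1}{\lfloor n/2\rfloor}-1$ cuts. On the extremal problem just given, the larger family of [2] saves no cut over that of [6].

## 6. Problems With Two 1's per Row

When every row has at most two elements, (P) is a weighted vertex cover problem, and the worst case is much smaller.

**Theorem 6.1.** If every row has at most two elements, then $T(P)\le4^{n/5}$ for all positive costs. When 5 divides $n$, equality holds for disjoint copies of $K_5$ with unit costs.

*Proof.* The edges of $K_5$ are the rows of Example 1 with five columns and $z=4$. So the equality follows from Theorem 4.1, (8) and (c).

For the upper bound, rows with one element can be removed as in Case 2 above. We may thus assume that the rows are the edges of a graph $G$. Let $t(G)$ be the maximum of $T$ over all nonnegative costs, and let $\Gamma[v]$ consist of $v$ and its neighbors. Then

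$$
t(G)\le t(G-v)+t(G-\Gamma[v]), \tag{11}
$$

$$
t(G\sqcup H)\le t(G)\,t(H), \tag{12}
$$

$$
t(G)\le t(G-v)\quad\text{if } \deg v\le1. \tag{13}
$$

All three follow from Remark 2.2. For (11), branch on $\{v\}$; the left branch forces $x_w\ge1$ for every neighbor $w$. For (12), attach a tree for $H$ at each feasible leaf of a tree for $G$. Inequality (13) is clear if $v$ is isolated.

If $v$ has the single neighbor $w$, we use the local ratio step of [4]. Put $\alpha=\min(c_v,c_w)$, and obtain costs $c'$ on $G-v$ by lowering $c_w$ by $\alpha$. Since $x_v+x_w\ge1$, we have $cx\ge\alpha+c'x'$. Take a $c'$-optimal cover of $G-v$ and, if it avoids $w$, add the cheaper of $v$ and $w$. This shows $z(G,c)\le\alpha+z(G-v,c')$, and (13) follows.

In particular, (11) and (13) give $t(K_{d+1})\le d$ for $d\ge1$.

Let $\theta=4^{1/5}$, so that

$$
\theta^{-1}<0.758,\quad\theta^{-3}<0.436,\quad\theta^{-4}<0.33,\quad\theta^{-5}=0.25,\quad\theta^{-6}<0.19 .
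$$

Put $(\gamma_1,\gamma_2,\gamma_3,\gamma_4)=(0.758,\ 0.906,\ 0.99,\ 1)$. We prove by induction on $n\ge0$ that $t(G)\le\theta^n$, and that $t(G)\le\gamma_i\theta^n$ if $G$ has a vertex of degree at most $i$, for $i=1,\dots,4$.

The case $n=0$ is trivial. Let $d$ be the minimum degree. For $d\le1$, use (13). For $d\ge5$, use (11) and $\theta^{-1}+\theta^{-6}<1$. For $d\in\{2,3,4\}$, let $H$ be a component with a vertex of degree $d$.

- If $H$ is not regular, apply (11) to a vertex $v$ of degree greater than $d$ that has a neighbor of degree $d$. Then $G-v$ has a vertex of degree $d-1$.
- If $H$ is regular but not complete, apply (11) to any $v$ in $H$. Both resulting graphs have a vertex of degree at most $d-1$.
- If $H=K_{d+1}$, apply (12).

Tableau 1 gives the resulting upper bounds on $t(G)/\theta^n$. Each is at most $\gamma_d$. Q.E.D.

| $H$ | Bound | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
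| not regular | $\gamma_{d-1}\theta^{-1}+\theta^{-d-2}$ | 0.905 | 0.937 | 0.941 |
| regular, not complete | $\gamma_{d-1}(\theta^{-1}+\theta^{-d-1})$ | 0.906 | 0.986 | 0.998 |
| complete | $d\,\theta^{-d-1}$ | 0.872 | 0.99 | 1 |

Tableau 1.

## 7. Approximate Bounds

The exact values above concern the level $z(P)$, and the lower bounds rely on ties among optimal covers. In practice one rounds the bound up, or tolerates a small gap, and the optimum may be unique. A counting argument gives slightly weaker bounds that survive these changes. Let $C_\ell$ be the number of covers with $\ell$ columns.

**Theorem 7.1.** Let (P) have unit costs, and let $\ell$ be an integer with $\lambda\le z(P)\le\ell\le n$. Then

$$
T(P,\lambda)\ \ge\ C_\ell\cdot4^{-(\ell-\lambda)-2(\ell+1-\lambda)C_{\ell+1}/C_\ell}. \tag{14}
$$

*Proof.* Take a certificate at level $\lambda$, and put $B_t=N\setminus W_t$. Let $\mathcal U_t$ be the set of covers of $\mathcal R_{t-1}$ contained in $B_t$. These sets partition the covers of (P), and $\mathcal U_t$ is closed under taking supersets within $B_t$.

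For $Y\in\mathcal U_t$, let $D(Y)=\{j\in Y\mid Y-j\in\mathcal U_t\}$. Every row of $\mathcal R_{t-1}$ either meets $Y\setminus D(Y)$ or contains two elements of $D(Y)$. So the vector equal to 1 on $Y\setminus D(Y)$, to $\frac12$ on $D(Y)$ and to 0 elsewhere is feasible in (3). Admissibility of $W_t$ gives

$$
|D(Y)|\le2(|Y|-\lambda). \tag{15}
$$

If $\mathcal U_t\ne\emptyset$, then $B_t\in\mathcal U_t$, and every member of $\mathcal U_t$ contains $B_t\setminus D(B_t)$. Hence the number $a_t$ of members of size $\ell$ satisfies

$$
a_t\le4^{|B_t|-\lambda}. \tag{16}
$$

Now count the triples $(t,X,j)$ with $X\in\mathcal U_t$, $|X|=\ell$ and $j\in B_t\setminus X$. For each of them, $X+j\in\mathcal U_t$ and $j\in D(X+j)$. By (15),

$$
\sum_t a_t(|B_t|-\ell)\le2(\ell+1-\lambda)\,C_{\ell+1}. \tag{17}
$$

From (16) we have $T\ge\sum_t a_t4^{\lambda-|B_t|}$. Since $\sum_ta_t=C_\ell$, convexity of the exponential and (17) give (14). Q.E.D.

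For the extremal problem of Theorem 5.2, take $\ell=z=\lfloor n/2\rfloor+1$. Then $C_{z+1}\le C_z$, and for every $g\ge0$,

$$
T(P,z-g)\ge4^{-3g-2}\binom nz .
$$

Rounding amounts to accepting any value above $z-1$ in (3). It therefore saves at most a constant factor on this problem.

**Corollary 7.1.1.** If (P) has unit costs, $\lambda\le z(P)$ and $C_h\ge2^{n-s}$, then

$$
\log_2T(P,\lambda)\ge n-10\,(s+h-\lambda+1).
$$

*Proof.* Let $\ell=h+k$ be the least index from $h$ on with $C_{\ell+1}\le2C_\ell$. Then $2^n\ge C_\ell\ge2^{n-s+k}$, so $k\le s$. Writing $g=h-\lambda$, we obtain from (14)

$$
\log_2T(P,\lambda)\ge n-s+k-2(k+g)-8(k+g+1)\ge n-10(s+g+1).
$$

Q.E.D.

The matrices of Example 3 are block diagonal, so those problems are easy to solve by decomposition. The next result shows that the lower bound does not depend on this feature.

**Corollary 7.1.2.** For every $\varepsilon>0$ there are $r$ and $\delta>0$ with the following property. Let $n$ be a sufficiently large multiple of $2r-1$, and let $\mathcal A$ be any family of at most $n$ rows, each with at least $r$ elements. Then at most $4^rn$ rows of size $r$ can be added to $\mathcal A$ so that, for all costs $c\in[1,1+\delta]^n$, the resulting problem satisfies

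$$
T\big(P,(1-\delta)z(P)\big)\ge2^{(1-\varepsilon)n}.
$$

*Proof.* Let $r\ge3$. Add the rows of Example 3 for a uniformly random partition of $N$ into $q$ blocks. Let $X$ be a uniformly random set with $r$ columns in each block. Then $X$ is uniform among the sets of size $qr>n/2$, and it misses a given row of $\mathcal A$ with probability at most $2^{-r}$.

Fix a partition for which the expected number of missed rows is at most $2^{-r}n$, and put $k=\lfloor2^{1-r}n\rfloor$. There are $\binom{2r-1}{r}^q\ge2^{(1-\varepsilon_r)n}$ sets $X$. By Markov's inequality, at least half of them miss at most $k$ rows. Each of these extends to a cover with exactly $h=qr+k\le n$ columns, and each cover arises from at most $\binom nk$ sets $X$. Hence

$$
C_h\ge2^{n-s},\qquad s=\varepsilon_rn+1+\log_2\binom nk .
$$

Every cover has at least $qr$ columns, and $cx\le(1+\delta)\,x(N)$ for $x\ge0$. A certificate for the costs $c$ at level $(1-\delta)z(P)$ is therefore a certificate for unit costs at level $\lambda=(1-2\delta)qr$. Here $h-\lambda\le k+2\delta n$. For $r$ large, $\delta$ small and $n$ large, we have $s+h-\lambda+1\le\varepsilon n/10$, and Corollary 7.1.1 applies. Q.E.D.

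Almost all costs in this range give a unique optimal cover.

## 8. Numerical Example

Take $n=5$, unit costs, and all ten triples as rows. Then $z(P)=3$, while the relaxation has value $5/3$. Tableau 2 gives a certificate made of Bellmore–Ratliff cuts, with sets written without braces. With unit costs, (4) consists of the columns lying in at least two of the chosen rows.

| $t$ | Prime cover $X$ | Rows $R_k$ | Cut $W_t$ |
|---|---|---|---|
| 1 | 345 | 123, 124, 125 | 12 |
| 2 | 245 | 12, 134, 135 | 13 |
| 3 | 235 | 12, 13, 145 | 1 |
| 4 | 145 | 1, 234, 235 | 23 |
| 5 | 135 | 1, 23, 245 | 2 |
| 6 | 125 | 1, 2, 345 | $\emptyset$ |

Tableau 2.

For each of the six pairs $\{a,b\}\subseteq\{2,3,4,5\}$, the triples containing $\{a,b\}$ form an even family of optimal covers. The triple $\{1,a,b\}$ lies in only one of these families, so they are independent. By Theorem 3.1, no four cuts from conditional bounds solve this problem. By Theorem 5.2, five suitably chosen cuts prove optimality for every problem with five columns.
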